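# Safe Courses Among Circular Patches Moving on a Spherical Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how large a collection of moving circular patches must be to block every great-circle course on the unit sphere. The patches travel on great circles at constant speeds, and a point object of given speed may choose its starting point and heading. One patch with an irrational speed ratio blocks every course. For a speed ratio $p:q$ in lowest terms, we show that the courses that hit the center of a patch form a Lawson minimal surface in the 3-sphere (a great sphere if $p=q$). Its degree $d$ is $\max(p,q)$ when $p$ and $q$ are both odd, and $2\max(p,q)$ otherwise. We then prove that patches with rational speed ratios, degrees $d_k$ and radii $r_k$ leave a course that is safe for all time whenever $\sum d_kr_k<\pi$. The bound is sharp for every common speed ratio, and we determine all extremal configurations in which the patches are slower than the object. For stationary patches the bound is Fejes Tóth's zone theorem. Finally, we show that the largest number of objects with distinct speeds that can stay $\delta$ apart forever is $\delta^{-1+o(1)}$.

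## 1 INTRODUCTION

Collision cones [1] and velocity obstacles [2] describe the motions that bring an object into contact with a moving obstacle. Chakravarthy and Ghose [3] carried this idea to objects moving on great circles of a sphere. For one obstacle, they obtained a collision condition for each pair of half-revolution counts. Since the objects keep returning, every obstacle contributes infinitely many such conditions. This raises a question that we have not found in the literature: when do the conditions of several moving obstacles, taken over all revolutions, leave no safe course at all?

For stationary obstacles, this is the dual form of the zone conjecture of Fejes Tóth [4]. Jiang and Polyanskii [5] proved the conjecture, showing that caps which meet every great circle have total radius at least $\pi/2$. Building on [6, 7], Glazyrin, Karasev and Polyanskii [8] obtained a sharp extension to equal neighborhoods of zero sets of polynomials. For unequal widths $\delta_k$, they showed in [9] that some point of the sphere is at distance at least $\delta_k$ from the zeros of each $P_k$ if $\sum\delta_k\deg P_k\le 1/e$, and they conjectured the constant $\pi/2$. Moving regions appear in [10], where the ability of one equatorial window to catch all geodesics is found to depend on the arithmetic of its speed. Miss distances for equal speeds are standard in satellite constellation design [11].

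In this paper, we answer the question with a sharp zone theorem for moving patches. We first show that, for a rational speed ratio, the miss distance is exactly twice the distance to a Lawson surface [12] of some degree $d$. We then prove that a safe course exists whenever all ratios are rational and $\sum d_kr_k<\pi$. Once the Lawson surfaces are identified, [8] gives the case of equal radii, and [9] gives the constant $2/e$ in place of $\pi$. Our constant is the one conjectured in [9], but we prove it only for these surfaces. We also characterize equality for slower patches, and we determine the growth exponent of the number of distinct speeds that a collision-free fleet can contain.

The variational step in Section 6 is the sign-switching argument of Bang [13], carried out with squared geodesic distances. It is related to the known fact that a Fréchet mean avoids cut loci [14]. We use it as a tool and prove it in full. It applies here because a Lawson surface is equidistant from two sets that are at least $\pi/d$ apart.

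## 2 SAFE COURSES IN EUCLIDEAN SPACE

We begin with the planar problem, for comparison.

**Lemma 1:** Let finitely many discs of radii $r_k$ move with constant velocities on a plane, and let the velocity of a point $A$ be given. Every convex body of width greater than $2\sum r_k$ contains a starting point from which $A$ never meets a disc.

**Proof:** In a frame moving with $A$, the $k$th disc sweeps out part of a strip of width $2r_k$. By Bang's theorem [13], strips that cover a convex body have total width at least that of the body. ∎

The speeds play no role in Lemma 1. On a sphere, each radius will carry a weight that depends on the speed ratio.

## 3 PRELIMINARIES

All spheres have unit radius, and $\operatorname{dist}$ denotes geodesic distance. We identify $\mathbb R^3$ with the imaginary quaternions and $S^3$ with the unit quaternions. A point $x\in S^3$ acts on $S^2$ by the rotation $v\mapsto xv\bar x$. If $u$ is a unit imaginary quaternion, then $e^{u\sigma}$ acts as the rotation by $2\sigma$ about $u$. Every great circle of $S^3$ has an arc-length parametrization $\sigma\mapsto e^{u\sigma}x_0$. Every quaternion can be written as $a+bj$ with $a,b\in\mathbb C$, and $jc=\bar cj$ for $c\in\mathbb C$.

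**Lemma 2:** For tangent vectors $\xi,v$ at $z\in S^3$,
$$\operatorname{dist}(\exp_z\xi,\exp_zv)\le|\xi-v|.$$
The inequality is strict if $\xi$ and $v$ are linearly independent.

**Proof:** At a vector of length $\rho>0$, the differential of $\exp_z$ preserves radial lengths and multiplies orthogonal lengths by $|\sin\rho|/\rho<1$. Apply this along the segment from $\xi$ to $v$, which is nowhere radial when the vectors are independent. ∎

**Lemma 3:** If $P$ is a real polynomial of degree at most $d$ with $|P|\le1$ on $S^3$, then $\arccos P$ is $d$-Lipschitz on $S^3$.

**Proof:** On a great circle, $P$ is a real trigonometric polynomial $f$ of degree at most $d$, with $|f|\le 1$. The Bernstein–Szegő inequality [15, Section 5.1] states that $f'^2+d^2f^2\le d^2$. Hence $|(\arccos cf)'|\le d$ for $0<c<1$, and we let $c\to1$. ∎

## 4 ENGAGEMENT GEOMETRY IN THE SPACE OF COURSES

Let $A$ and $B$ have constant speeds $V_A>0$ and $V_B\ge0$, and let $\nu=V_A/V_B\in(0,\infty]$. Put $E(\theta)=e^{i\theta}j$. The motions of $A$ and $B$ on their great circles $C_A$ and $C_B$ can be written as
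$$A(t)=xE(V_At)\bar x,\qquad B(t)=gE(V_Bt)\bar g,\qquad x,g\in S^3 .$$
We regard $g$ as given and call $x$ the *course* of $A$. Choosing a course amounts to choosing a starting point and a heading, with $x$ and $-x$ describing the same motion. If $V_B=0$, then $C_B$ is any great circle through $B$.

### 4.1 Distance between the objects

Write $\bar gx=a+b_0j$, and let $s(t)=\operatorname{dist}(A(t),B(t))$. With $\theta=V_At$ and $\varphi=V_Bt$, the chord from $A$ to $B$ has length
$$\big|(a+b_0j)E(\theta)-E(\varphi)(a+b_0j)\big|
=\big|(\bar b_0e^{i\varphi}-b_0e^{-i\theta})+(ae^{i\theta}-\bar ae^{i\varphi})j\big|.$$
This length equals $2\sin(s/2)$. Therefore
$$\sin^2\frac{s(t)}2=\Big[\operatorname{Im}\big(ae^{i(V_A-V_B)t/2}\big)\Big]^2+\Big[\operatorname{Im}\big(b_0e^{-i(V_A+V_B)t/2}\big)\Big]^2. \tag{1}$$

The unit normal of $C_A$ is $\omega(x)=xi\bar x$. Direct multiplication gives
$$\bar g\,\omega(x)\,g=(|a|^2-|b_0|^2)\,i-2iab_0\,j. \tag{2}$$
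In particular, the angle $\gamma$ between the two oriented circles satisfies $\cos\gamma=|a|^2-|b_0|^2$.

**Lemma 4:** If $V_B>0$ and $\nu$ is irrational, then $\inf_{t\ge0}s(t)=0$ for every course.

**Proof:** The two frequencies in (1) are rationally independent. By Kronecker's theorem, both terms can be made arbitrarily small at the same time. ∎

### 4.2 Degree of a speed ratio

Now let $V_A:V_B=p:q$ in lowest terms, where a stationary obstacle corresponds to $1:0$. Define coprime integers $m\ge n\ge0$ and a real number $\lambda>0$ by
$$V_A+V_B=2\lambda m,\qquad |V_A-V_B|=2\lambda n.$$
We call $d=m+n$ the *degree* of the ratio. Since $\gcd(p+q,p-q)$ is $2$ when $p,q$ are both odd and $1$ otherwise,
$$d=\begin{cases}\max(p,q),&p,q\text{ both odd},\\ 2\max(p,q),&\text{otherwise.}\end{cases}\tag{3}$$
Thus $d=1$ for equal speeds and $d=2$ for a stationary obstacle.

Put $b=b_0$ if $V_A\ge V_B$, and $b=\bar b_0$ otherwise. The map $x\mapsto(a,b)$ is a linear isometry onto $\mathbb C^2$. Define
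$$P(x)=\frac{\operatorname{Im}(a^mb^n)}{\kappa},\qquad \kappa=\max_{S^3}|a|^m|b|^n .$$
The maximum $\kappa$ is attained exactly where $|a|^2=m/d$. The polynomial $P$ has degree $d$ and takes $S^3$ onto $[-1,1]$. We write
$$Z=\{x\in S^3:P(x)=0\},\qquad M^\pm=\{x\in S^3:P(x)=\pm1\}.$$

## 5 COLLISION CONDITIONS FOR POINT OBJECTS

For each real $\tau$, consider the great circle
$$L_\tau=\{(e^{-in\tau}\cos y,\ e^{im\tau}\sin y):y\in\mathbb R\}.$$
For $n\ge1$, the union of these circles is, up to an isometry, Lawson's ruled minimal surface with parameters $(m,n)$ [12]. For $n=0$, it is a great sphere.

**Theorem 1:** Let the speed ratio be rational, or let $V_B=0$. Then $Z=\bigcup_\tau L_\tau$, and the miss distance of the course $x$ is
$$\min_{t\ge0}s(t)=2\operatorname{dist}(x,Z). \tag{4}$$

**Proof:** Put $\tau=\lambda t$ if $V_A\ge V_B$, and $\tau=-\lambda t$ otherwise. The right side of (1) becomes
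$$[\operatorname{Im}(ae^{in\tau})]^2+[\operatorname{Im}(be^{-im\tau})]^2=\sin^2\operatorname{dist}(x,L_\tau).$$
Hence $s(t)=2\operatorname{dist}(x,L_\tau)$. Since $L_\tau$ is periodic in $\tau$, it remains to prove the first assertion.

Clearly $L_\tau\subset Z$. The reverse inclusion is immediate when $n=0$ or $ab=0$. Otherwise, let $\alpha=\arg a$ and $\beta=\arg b$, and suppose that $m\alpha+n\beta\in\pi\mathbb Z$. As $m$ and $n$ are coprime, we can change $\alpha$ and $\beta$ by multiples of $\pi$ so that $m\alpha+n\beta=0$. Then $(\alpha,\beta)=\tau(-n,m)$ for some $\tau$, and $x\in L_\tau$. ∎

The next lemma contains the geometry needed for several obstacles.

**Lemma 5:**

(a) We have $\operatorname{dist}(M^+,M^-)\ge\pi/d$ and $\operatorname{dist}(M^\pm,Z)\ge\pi/(2d)$.

(b) If a great circle contains an arc of length $\pi/d$ from $M^+$ to $M^-$, then $P=\cos d(\sigma-\sigma_0)$ on the whole circle, for some $\sigma_0$.

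(c) Every point of $Z$ is equidistant from $M^+$ and $M^-$.

**Proof:** Part (a) follows from Lemma 3. In (b), $\arccos P$ increases by $\pi$ along the arc, so Lemma 3 forces it to be linear there. The formula extends to the circle by analyticity.

For (c), let $z\in L_\tau$. The isometry
$$(a,b)\mapsto(e^{-2in\tau}\bar a,\ e^{2im\tau}\bar b)$$
fixes $L_\tau$ pointwise and conjugates $a^mb^n$. It therefore fixes $z$ and exchanges $M^+$ with $M^-$. ∎

**Theorem 2:** Let the speed ratio have degree $d$.

(a) The largest miss distance over all courses is $\pi/d$. It is attained by a course with $\cos\gamma=\min(\nu,1/\nu)$.

(b) Fix a starting point of $A$ outside $C_B$. If $\nu\ge1$, exactly $d$ headings lead to a collision. If $\nu<1$, the number of such headings lies between $\nu d$ and $d$.

**Proof:** (a) Along the great circle $e^{i\sigma}(a,b)$, the product $a^mb^n$ is multiplied by $e^{id\sigma}$. So $P$ vanishes for some $|\sigma|\le\pi/(2d)$, and (4) bounds the miss distance by $\pi/d$. By Lemma 5(a), the courses in $M^\pm$ attain this bound. For them, $\cos\gamma=(m-n)/d=\min(\nu,1/\nu)$.

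(b) Turning the heading by $2\sigma$, with $0\le\sigma<\pi$, replaces $x$ by $xe^{j\sigma}$. It replaces $(a,b_0)$ by
$$(a\cos\sigma-b_0\sin\sigma,\ \ b_0\cos\sigma+a\sin\sigma).$$
Each of these two functions $c(\sigma)$ satisfies
$$\operatorname{Im}(\bar cc')=\operatorname{Im}(a\bar b_0)=\tfrac12\langle A(0),gi\bar g\rangle\ne0 .$$
Thus both traverse half of an ellipse centered at the origin, in the same sense.

If $\nu\ge1$, then $\arg(a^mb^n)$ changes strictly monotonically by $d\pi$, which gives exactly $d$ zeros of $P$. If $\nu<1$, its net change has size $(m-n)\pi=\nu d\pi$, which gives at least $\nu d$ zeros. In this case $P$ is a nonzero trigonometric polynomial of degree at most $d$ with $P(\sigma+\pi)=\pm P(\sigma)$. It therefore has at most $d$ zeros in $[0,\pi)$. ∎

**Example 1:** The ratio $\nu=3.6=18/5$, used in the examples of [3], has degree $36$. From any starting point outside $C_B$ there are exactly $36$ collision headings, and no course misses $B$ by more than $5^\circ$. For $\nu=3$ there are three collision headings, and a miss distance of $60^\circ$ is possible from a suitable starting point.

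## 6 SAFE COURSES AMONG CIRCULAR PATCHES

We now consider $N$ closed circular patches. The $k$th patch has radius $r_k>0$, and its center $B_k$ moves on a great circle with constant speed $V_k\ge0$. The patches may pass through one another. A course is *safe* if
$$\operatorname{dist}(A(t),B_k(t))>r_k\quad\text{for all }t\ge0\text{ and all }k.$$
By Lemma 4, a safe course can exist only if every $V_k$ is a rational multiple of $V_A$. We assume this throughout the section.

### 6.1 Existence of a safe course

Let $d_k,P_k,Z_k,M_k^\pm$ be the quantities of Section 4 for $B_k$, and put $M_k=M_k^+\cup M_k^-$. Define
$$W=\sum_kd_kr_k,\qquad w_k=\frac{d_kr_k}{W},\qquad \delta_k=\frac{\pi w_k}{2d_k}=\frac{\pi r_k}{2W},$$
so that $\sum w_k=1$. We will choose the course by minimizing
$$F(x)=\sum_kw_k\operatorname{dist}(x,M_k)^2$$
over $S^3$. Let $F_0$ denote the minimum.

At any $z\in S^3$, choose nearest points $y_l\in M_l$. Choose tangent vectors $v_l$ with $\exp_zv_l=y_l$ and $|v_l|=\operatorname{dist}(z,M_l)$, and put $\mathbf v=\sum w_lv_l$. By Lemma 2, every tangent vector $\xi$ at $z$ satisfies
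$$F(\exp_z\xi)\le\sum_lw_l\operatorname{dist}(\exp_z\xi,y_l)^2\le\sum_lw_l|\xi-v_l|^2=F(z)-2\langle\xi,\mathbf v\rangle+|\xi|^2. \tag{5}$$
Taking $\xi=\mathbf v$ gives
$$F_0\le F(\exp_z\mathbf v)\le F(z)-|\mathbf v|^2. \tag{6}$$

**Theorem 3:** Suppose that every $V_k$ is a rational multiple of $V_A$. Then there is a course whose miss distance from $B_k$ is at least $\pi r_k/W$ for every $k$. In particular, a safe course exists whenever
$$\sum_{k=1}^Nd_kr_k<\pi. \tag{7}$$

**Proof:** Let $x$ minimize $F$. At $x$, (6) gives $\mathbf v=0$, and then (5) gives
$$F(z)\le F_0+\operatorname{dist}(x,z)^2\qquad\text{for all }z\in S^3. \tag{8}$$

Now let $z\in Z_k$. By Lemma 5(c), there are two choices $y_k,y_k'$ of a nearest point of $M_k$ to $z$, one in $M_k^+$ and one in $M_k^-$. Keep the other $y_l$ fixed, and let $\mathbf v,\mathbf v'$ be the resulting averages at $z$. Lemmas 2 and 5(a) give
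$$|\mathbf v-\mathbf v'|=w_k|v_k-v_k'|\ge w_k\operatorname{dist}(y_k,y_k')\ge\frac{\pi w_k}{d_k}=2\delta_k. \tag{9}$$
So one of $\mathbf v,\mathbf v'$ has length at least $\delta_k$, and (6) yields
$$F(z)\ge F_0+\delta_k^2\qquad\text{for all }z\in Z_k. \tag{10}$$
Comparing (8) and (10), we obtain $\operatorname{dist}(x,Z_k)\ge\delta_k$. By (4), the miss distance is at least $2\delta_k=\pi r_k/W$. ∎

If all patches are stationary, (7) reads $\sum r_k<\pi/2$, and we recover [5, Corollary 3]. If $A$ is itself a patch of radius $r_0$, each $r_k$ is replaced by $r_k+r_0$.

The theorem also gives a finite-time guarantee for arbitrary speeds. Suppose the true speed of $B_k$ is within $\varepsilon_k$ of a nominal speed of degree $d_k$. Its position is then within $\varepsilon_kT$ of the nominal position on $[0,T]$. Hence some course avoids all patches on $[0,T]$ if $\sum d_k(r_k+\varepsilon_kT)<\pi$.

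**Example 2:** Take four patches with speeds $0$, $V_A$, $3V_A$, $V_A/2$ and radii $20^\circ$, $45^\circ$, $15^\circ$, $10^\circ$. The degrees are $2,1,3,4$, so $W=170^\circ$. A safe course exists regardless of the great circles and initial positions of the patches.

### 6.2 Sharpness of the bound

We next show that no weight in (7) can be lowered, and that the constant $\pi$ cannot be raised.

**Theorem 4:** Fix a speed ratio of degree $d$ and any radii with $d\sum r_k\ge\pi$. Patches with these radii and this common speed ratio can be placed on one great circle so that no course is safe.

**Proof:** Take $B_k(t)=E(V_Bt+\varphi_k)$, that is, $g_k=e^{i\varphi_k/2}$. Let $(a,b)$ and $Z$ refer to $g=1$. Passing from $g=1$ to $g_k$ multiplies $a^mb^n$ by $e^{-i(m\pm n)\varphi_k/2}$, with the plus sign when $\nu\ge1$ and the minus sign otherwise. Thus
$$Z_k=e^{i\sigma_k}Z,\qquad\sigma_k=\tfrac12\min(1,\nu)\,\varphi_k,$$
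where $e^{i\sigma}$ acts as a scalar on $(a,b)$.

Choose the phases so that the intervals $[\sigma_k-r_k/2,\ \sigma_k+r_k/2]$ cover $\mathbb R/(\pi/d)\mathbb Z$. Every course $x$ belongs to $e^{i\sigma}Z$ for some $\sigma$, and this set depends only on $\sigma$ modulo $\pi/d$. Hence $\operatorname{dist}(x,Z_k)\le r_k/2$ for some $k$. By (4), $x$ is not safe. ∎

### 6.3 Extremal configurations

Suppose now that $W=\pi$ and that no course is safe. Then $\delta_k=r_k/2$, and the closed $\delta_k$-neighborhoods of the $Z_k$ cover $S^3$. The following lemma holds for all rational speed ratios.

**Lemma 6:** If $N\ge2$, there is a great circle $\Gamma\subset S^3$ on which every $P_k$ has the form $\cos d_k(\sigma-c_k)$. Moreover, $\Gamma$ is covered by the arcs of half-length $\delta_k$ centered at the zeros of $P_k|_\Gamma$, for $k=1,\dots,N$.

**Proof:** Since $w_k<1$, we have $\delta_k<\pi/(2d_k)$. By Lemma 5(a), a point of $\bigcap M_k$ would be a safe course. Therefore $F_0>0$.

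Let $x$ minimize $F$. Call $z\in Z_k$ a *contact* of $x$ if $\operatorname{dist}(x,z)=\delta_k$. Contacts exist, because $x$ is covered and $\operatorname{dist}(x,Z_k)\ge\delta_k$ for all $k$.

*Step 1: All contacts of $x$ lie on one great circle.* Fix the points $y_l$ and vectors $v_l$ at $x$. For a contact $z=\exp_x\xi$ with $|\xi|=\delta_k$, (8) and (10) give $F(z)=F_0+\delta_k^2$. So both inequalities in (5), based at $x$, are equalities.

The first equality shows that each $y_l$ is also a nearest point of $M_l$ to $z$. The second, with Lemma 2, shows that each $v_l$ is a multiple of $\xi$. Some $v_l$ is nonzero because $F_0>0$. Hence all contacts and all $y_l$ lie on a single great circle $\Gamma_x$ through $x$.

*Step 2: There is a contact on each side of $x$.* Let $e$ be either unit tangent to $\Gamma_x$ at $x$, and put $x_\varepsilon=x\cos\varepsilon+e\sin\varepsilon$. Along a sequence $\varepsilon\downarrow0$, there are a fixed index $k$ and points $z_\varepsilon\in Z_k$ with $\operatorname{dist}(x_\varepsilon,z_\varepsilon)\le\delta_k$ and $z_\varepsilon\to z$. The limit is a contact, so $z=\exp_x(\pm\delta_ke)$. Since $\operatorname{dist}(x,z_\varepsilon)\ge\delta_k$,
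$$\cos\delta_k\le\langle x_\varepsilon,z_\varepsilon\rangle\le\cos\varepsilon\cos\delta_k+\sin\varepsilon\,\langle e,z_\varepsilon\rangle .$$
It follows that $\langle e,z_\varepsilon\rangle\ge0$, and hence $z=\exp_x(\delta_ke)$.

*Step 3: Beyond a contact lies another minimizer.* Apply the construction leading to (9) at this contact $z$, using the point $y_k\in\Gamma_x$ from Step 1 as one of the two choices. All vectors in this step are based at $z$.

Since $F(z)=F_0+\delta_k^2$, (6) gives $|\mathbf v|,|\mathbf v'|\le\delta_k$. Thus equality holds throughout (9). By Lemma 2, $v_k$ and $v_k'$ are linearly dependent. They are distinct and have equal length, so
$$v_k'=-v_k,\qquad |v_k|=\frac{\pi}{2d_k},\qquad \mathbf v=-\mathbf v'=w_kv_k .$$
Both $z$ and $y_k$ lie on $\Gamma_x$, and $0<|v_k|<\pi$, so $v_k$ is tangent to $\Gamma_x$. By Lemma 5(b), $P_k$ has the required form on $\Gamma_x$.

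By (6), both points $\exp_z(\pm w_kv_k)$ minimize $F$. One of them is $x'=\exp_x(2\delta_ke)$. As $z$ is also a contact of $x'$, we have $\Gamma_{x'}=\Gamma_x$.

*Step 4: Every patch takes part.* Put $\Gamma=\Gamma_x$, and let $I$ be the set of indices for which $P_k|_\Gamma$ has the required form. Repeating Steps 2 and 3 divides the half-line $\sigma\ge0$ into consecutive intervals. Each has length $2\delta_k$ and is centered at a zero of $P_k|_\Gamma$, for some $k\in I$. These zeros have density $d_k/\pi$. Therefore
$$1\le\sum_{k\in I}\frac{2\delta_kd_k}{\pi}=\sum_{k\in I}w_k,$$
and $I$ contains every index. ∎

**Theorem 5:** Suppose that every $V_k$ is a rational multiple of $V_A$, that $0\le V_k<V_A$, and that $\sum d_kr_k=\pi$. Then no course is safe if and only if both of the following hold.

(a) All centers move along one great circle with the same angular velocity, possibly zero.

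(b) If $\varphi_k$ are their initial angular positions on this circle and $d$ is their common degree, the intervals $[\varphi_k-r_k,\ \varphi_k+r_k]$ tile $\mathbb R/(2\pi/d)\mathbb Z$.

**Proof:** Sufficiency was shown in the proof of Theorem 4. Necessity is trivial for $N=1$. For $N\ge2$, write the circle of Lemma 6 as $x(\sigma)=e^{u\sigma}x_0$, and put $\omega_0=\omega(x_0)$. We claim that, for every $k$,
$$B_k(0)\perp u,\qquad V_k\,g_ki\bar g_k=V_A\langle\omega_0,u\rangle\,u. \tag{11}$$

First let $V_k>0$, and use the coordinates $(a,b)$ belonging to $B_k$. Then $m>n\ge1$, so $|P_k|=1$ at $2d_k\ge6$ points of $\Gamma$. At each of them $|a|^2=m/d_k$. On $\Gamma$, the function $|a|^2$ is a trigonometric polynomial of degree at most two, so it is constant.

Each of $a$ and $b$ is thus a combination of $e^{i\sigma}$ and $e^{-i\sigma}$ with constant modulus, and hence a multiple of one of them. Since $P_k$ has frequency $m+n$, both are multiples of the same one. This means that $u=\pm g_ki\bar g_k$. By (2),
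$$\langle\omega_0,g_ki\bar g_k\rangle=\frac{m-n}{m+n}=\frac{V_k}{V_A},$$
which proves (11).

Next let $V_k=0$. Then $P_k=2\operatorname{Im}(ab)=\langle\omega(x),B_k\rangle$ by (2). So $\omega(x(\sigma))$ passes through both $B_k$ and $-B_k$. As $\omega(x(\sigma))$ rotates about $u$, its inner product with $u$ is constant. Hence $\langle B_k,u\rangle=\langle\omega_0,u\rangle=0$, and (11) holds again.

The right side of the second relation in (11) does not depend on $k$, which proves (a). Reversing $\Gamma$ and rotating the sphere if necessary, we may take $u=i$ and $B_k(t)=E(V_Bt+\varphi_k)$. The zeros of $P_k$ on $\Gamma$ are then given by $\sigma\equiv c+\varphi_k/2 \pmod{\pi/d}$, with $c$ independent of $k$. By Lemma 6, the intervals in (b) cover $\mathbb R/(2\pi/d)\mathbb Z$. Their total length is $2\pi/d$, so they tile it. ∎

**Example 3:** The strict inequality $V_k<V_A$ is needed in Theorem 5. Place a stationary patch of radius $r<\pi/2$ at the North Pole. Let two patches of radius $\pi/2-r$ travel along the equator in opposite directions with speed $V_A$. Then $W=2r+2(\pi/2-r)=\pi$.

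A course that avoids the stationary patch stays within $\pi/2-r$ of the equator. At some time it has the same longitude as the patch traveling the other way, and it then lies in that patch. So no course is safe, although (a) fails.

## 7 FLEETS OF OBJECTS WITH DISTINCT SPEEDS

So far, one object has been added to a given configuration. We now choose all the motions together. Let $K(\delta)$ be the largest number of point objects that can move on great circles, with pairwise distinct positive constant speeds, while staying at least $\delta$ apart for all $t\ge0$.

We use two published results.

- Balasubramanian and Soundararajan [16] proved Graham's conjecture: among any $K$ distinct positive integers there are $p,q$ with $p/\gcd(p,q)\ge K$.
- Let $D(X)$ be the largest number of pairwise disjoint residue classes with distinct moduli at most $X$. De la Bretèche, Ford and Vandehey [17] proved that
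$$D(X)\ge X\exp\!\big(-(1+o(1))\sqrt{\log X\log\log X}\big).$$

**Theorem 6:** For $0<\delta\le1$,
$$D(1/\delta)\le K(\delta)\le\pi/\delta .$$
Consequently $K(\delta)=\delta^{-1+o(1)}$ as $\delta\to0$.

**Proof:** Consider a fleet of $K\ge2$ objects. By Lemma 4, we may rescale time so that its speeds are distinct positive integers. By [16] and (3), some pair has degree at least $K$. Theorem 2(a) then gives $\delta\le\pi/K$.

For the lower bound, put $X=1/\delta$, and take disjoint classes $c_k+q_k\mathbb Z$ with distinct moduli $q_k\le X$. Let object $k$ move on the great circle through the poles at longitude $\pi q_k/(2X)$, with signed angle
$$\theta_k(t)=\pi(t-c_k)/q_k$$
from the North Pole. The speeds $\pi/q_k$ are distinct.

Fix $k\ne l$ and a time $t$. Put
$$\eta=\frac{|q_k-q_l|}{X}\le1,\qquad \alpha=\frac{\theta_k-\theta_l}2,\qquad\beta=\frac{\theta_k+\theta_l}2 .$$
The two circles meet at the angle $\pi\eta/2$. By the spherical law of cosines, the distance $s$ between the objects satisfies
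$$\sin^2\frac s2=\cos^2\frac{\pi\eta}4\,\sin^2\alpha+\sin^2\frac{\pi\eta}4\,\sin^2\beta .$$
Let $\varepsilon$ and $\varepsilon'$ be the distances from $\alpha$ and $\beta$ to $\pi\mathbb Z$. We have $\cos(\pi\eta/4)\ge1/\sqrt2$ and $\sin(\pi\eta/4)\ge\eta/\sqrt2$. Also $|\sin\alpha|\ge2\varepsilon/\pi$ and $|\sin\beta|\ge2\varepsilon'/\pi$. With the Cauchy–Schwarz inequality, these give
$$\sin^2\frac s2\ge\frac2{\pi^2}\big(\varepsilon^2+\eta^2\varepsilon'^2\big)\ge\frac{2}{5\pi^2}(2\varepsilon+\eta\varepsilon')^2. \tag{12}$$

On the other hand,
$$(q_k+q_l)\alpha+(q_k-q_l)\beta=q_k\theta_k-q_l\theta_l=\pi(c_l-c_k).$$
The left side is within $X(2\varepsilon+\eta\varepsilon')$ of a multiple of $\pi\gcd(q_k,q_l)$. The right side is at least $\pi$ away from every such multiple, because disjointness means that $\gcd(q_k,q_l)$ does not divide $c_l-c_k$. Hence $2\varepsilon+\eta\varepsilon'\ge\pi/X$, and (12) gives
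$$s\ge2\sin\frac s2\ge\frac{2\sqrt{2/5}}{X}>\delta .\qquad ∎$$

## 8 CONCLUSIONS

In this paper, we determined how large moving circular patches must be to block every great-circle course of a given speed. One patch with an irrational speed ratio blocks all courses. For rational ratios, each radius is weighted by the degree of a Lawson surface, and a weighted total below $\pi$ always leaves a safe course. This threshold is attained for every common speed ratio. Among slower patches, it is attained only by a procession along one great circle whose arcs tile modulo $2\pi/d$. We also showed that a fleet with separation $\delta$ can contain $\delta^{-1+o(1)}$ distinct speeds, and no more than $\pi/\delta$.

Two matters remain open. We have not classified the extremal configurations that include patches at least as fast as the object, although Lemma 6 constrains them. We also do not know the size of the subpolynomial factor in Theorem 6.
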